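# Optimal Identification of Nonlinearities in Cascade Systems with Unknown Finite-Order Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—The paper determines how accurately a nonlinearity can be recovered when it drives an unknown linear system of finite order, stable or not. The input is iid with a density bounded away from zero and infinity, the noise is Gaussian with a rational spectrum, and the nonlinearity has Hölder smoothness $\alpha$. The $L_2$ error is measured up to gain and offset. A lower bound is derived for each individual system from its signal-to-noise spectrum. A single multiresolution algorithm attains this bound within a constant factor, without knowing the system, the noise spectrum, or $\alpha$ (below a preset limit). This holds uniformly over systems of a given order, except for very weak signals and for a logarithmic factor when noise is almost absent. For a fixed system in white measurement noise, the optimal error after $n$ observations is of order $n^{-\alpha d/(\alpha+d)}$. Here $d$ is the largest multiplicity of a pole on the unit circle, and $d=1/2$ if there is no such pole. Integrators and undamped modes therefore give rates faster than that of memoryless regression. These faster rates persist in the presence of finitely many unknown stable finite-order branches with bounded measurable nuisance nonlinearities, given a bound on their gains relative to the noise.**

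***Index Terms*—Canonical correlation, composite nonlinear systems, Hammerstein systems, marginal stability, minimax rates, multiresolution analysis, nonparametric identification.**

## I. Introduction

A STATIC nonlinearity driving a linear dynamic element, known as the cascade or Hammerstein system, is a basic model of nonlinear system identification. When little is known about the nonlinearity, it is estimated by nonparametric regression; see [2], [3]. Pawlak and Hasiewicz [1] applied the Haar multiresolution analysis to a class of composite systems which may also contain nuisance nonlinearities, and smoother wavelets were used in [4]. These methods average out the response to earlier inputs as a system noise. The dynamics must then be stable, and they can only increase the variance. For smoothness $\alpha$ the error is of order $n^{-\alpha/(2\alpha+1)}$, which is regarded as optimal because it is Stone's bound [5] for memoryless regression. Yet the simulation study in [1] ends with the suggestion that dynamic subsystems may help identification. A system with memory reports each value of the nonlinearity many times, so Stone's bound need not apply to it. This raises two questions: how much can the dynamics help, and is the help available when they are unknown?

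The statistical literature gives partial answers. Linton and Mammen [6], whose model is the closest to ours, combine a nonparametric characteristic with parametric filters. They reduce the variance by whitening, but the exponent remains Stone's. For regression with a random design and dependent errors, Yang [7] and Kulik and Raimondo [8] obtain, under their conditions, the rate for independent errors or a slower one. Faster rates are known for antipersistent errors on an equispaced design [9]. There the signal varies slowly in time and is observed directly, whereas here it is white and passes through an unknown filter.

In this paper we answer both questions for finite-order systems with Gaussian noise and an iid input whose density is bounded above and below. To every system we attach a number $\rho_n$, the root of the scalar equation (3.4). No estimate has a worst-case error of smaller order, even if the linear part is known (Theorem 2). Our main result (Theorem 4) is that this order is attained when the linear part, the noise spectrum and the smoothness are all unknown. Poles and zeros may lie anywhere. The result is uniform over systems of bounded order, with two qualifications: very weak signals are excluded, and a logarithmic factor appears in the nearly noiseless case. The error is measured in $L_2$, up to gain and offset, and $\alpha$ is limited by the degree of the multiresolution basis.

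For a fixed system in white measurement noise, only poles on the unit circle change the exponent. An integrator improves the rate for a Lipschitz characteristic from $n^{-1/3}$ to $n^{-1/2}$, and the Haar system suffices to achieve this. A double integrator improves the rate for $\alpha=2$ from $n^{-2/5}$ to $n^{-1}$. The improved rates survive the addition of stable finite-order nuisance branches whose gain relative to the noise has a known bound.

The algorithm combines canonical correlation analysis [10], applied to Hammerstein systems in [11], with regression in a frequency band [12]. Transients and transfer functions are treated as in the local polynomial method [13], and the resolution is selected by a rule of the Goldenshluger–Lepski type [14]. The main new ingredient is an error bound that can be read off the observed canonical correlation and is valid whatever the dynamics are (Theorem 1).

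## II. Multiresolution Analysis

Fix an integer $r\ge0$. Let $V_m$ be the space of functions on $[0,1)$ that are polynomials of degree at most $r$ on each dyadic cell of length $2^{-m}$. The case $r=0$ is the Haar multiresolution; for $r\geq 1$ see [15].

Let $f$ be a density with $\eta\le f\le1/\eta$, and let $\|g\|_f^2=\int |g|^2f$. Unless stated otherwise, orthogonality of functions refers to this norm. Equivalence of norms on polynomials gives

$$\sum_{A}\sup_A g^2\le C2^m\|g\|_f^2,\qquad g\in V_m, \tag{2.1}$$

where the sum runs over the cells and $C$ depends on $r$ and $\eta$. In particular, any vector $\varphi(x)$ of orthonormal functions from $V_m$ satisfies

$$|\varphi(x)|^2\le C2^m. \tag{2.2}$$

Here and below $|\cdot|$ is the Euclidean norm. The orthogonal projection $P_m$ onto $V_m$ acts on each cell separately and is bounded in the supremum norm. Hence

$$\|\theta-P_m\theta\|_\infty\le CB_m,\qquad B_m=\inf_{g\in V_m}\|\theta-g\|_\infty . \tag{2.3}$$

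The gain of a nonlinearity cannot be separated from that of an unknown linear element, and its offset need not be identifiable. We therefore use the error

$$\Delta(g,\theta)=\frac{\min_{s,s'}\|\theta-sg-s'\|_2}{\min_{s'}\|\theta-s'\|_2}, \tag{2.4}$$

where $\|\cdot\|_2$ is the Lebesgue norm. This is the sine of the angle between $g$ and $\theta$ modulo constants. It is symmetric on nonconstant functions, satisfies the triangle inequality, and does not exceed 1. Replacing $\|\cdot\|_2$ by $\|\cdot\|_f$ changes it by at most the factor $1/\eta$.

## III. Nonlinear Composite Systems and the Effective Sample Size

Let $D$ be the delay operator. We observe $(X_t,Y_t)$, $1\le t\le n$, where

$$a(D)Y_t=b(D)\theta(X_t)+\sum_{i=1}^q b_i(D)\lambda_i(X_t)+c(D)\varepsilon_t . \tag{3.1}$$

The characteristic $\theta$ is to be recovered, and $\lambda_1,\dots,\lambda_q$ are nuisance nonlinearities. The cascade system is the case $q=0$. In the following assumptions, $\eta\in(0,1]$ and $L\ge8$ are known constants.

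*Assumption 1:* The inputs $X_1,\dots,X_n$ are iid on $[0,1)$, with an unknown density satisfying $\eta\le f\le1/\eta$.

*Assumption 2:* The unknown real polynomials $a,b,b_i,c$ have degree at most $p$, where $p\ge1$. Moreover $a(0)=1$ and $b\not\equiv0$. The values of the signals for $t\le0$ are arbitrary.

*Assumption 3:* The nonlinearities are measurable, with $|\theta|\le L$, $\min_s\|\theta-s\|_2\ge1$ and $|\lambda_i|\le1$. On the unit circle,

$$\sum_{i=1}^q|b_i(z)|\le L|c(z)|. \tag{3.2}$$

*Assumption 4:* The variables $\varepsilon_1,\dots,\varepsilon_n$ are iid $N(0,1)$ and independent of the input.

No stability, minimum phase or coprimeness is assumed. A system with rational transfer functions and white measurement noise,

$$Y_t=H(D)\theta(X_t)+\sum_iG_i(D)\lambda_i(X_t)+\sigma\varepsilon_t, \tag{3.3}$$

takes the form (3.1) after multiplication by a common denominator $a$. Then $c=\sigma a$ and $b/c=H/\sigma$, and (3.2) reads $\sum_i|G_i|\le L\sigma$.

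For $\alpha>0$, let $\Theta_\alpha$ consist of the functions $\theta$ that satisfy Assumption 3 and

$$|\theta^{(s)}(x)-\theta^{(s)}(x')|\le L|x-x'|^{\alpha-s},\qquad s=\lceil\alpha\rceil-1 .$$

If $\alpha\le r+1$, Taylor's formula gives $B_m\le L2^{-m\alpha}$ on $\Theta_\alpha$.

For an accuracy $\rho>0$ define

$$w_\rho(\omega)=\frac{\rho^2|b(e^{-i\omega})|^2}{\rho^2|b(e^{-i\omega})|^2+|c(e^{-i\omega})|^2},\qquad N_n(\rho)=\frac n\pi\int_0^\pi w_\rho(\omega)\,d\omega ,$$

where $w_\rho$ is extended by continuity. We call $N_n(\rho)$ the effective sample size. A frequency counts fully if a signal of size $\rho$ stands well above the noise there, and otherwise in proportion to its signal-to-noise ratio. Let $\rho_n$ be the unique root of

$$N_n(\rho)=\rho^{-1/\alpha}. \tag{3.4}$$

The right side is the order of the number of coefficients needed to describe $\theta$ with accuracy $\rho$. Since $N_n\le n$, we always have $\rho_n\ge n^{-\alpha}$.

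## IV. Examples of Block-Oriented Models

We write $x\asymp y$ when $x/y$ is bounded above and below by positive constants.

*Example 1 (Memoryless System):* For $H=1$ we have $N_n(\rho)=n\rho^2/(\rho^2+\sigma^2)$. This gives the familiar rate

$$\rho_n\asymp\max\{(\sigma^2/n)^{\alpha/(2\alpha+1)},\,n^{-\alpha}\}.$$

*Example 2 (Stable Cascade System):* Let $H$ be stable with impulse response $\{h_j\}$. Once $\rho_n\sup|H|\le\sigma$, Parseval's formula yields

$$\rho_n\asymp\Big(\frac{\sigma^2}{n\sum_jh_j^2}\Big)^{\alpha/(2\alpha+1)} .$$

For $h_0=1$, the variance formula in [1, Remark 7.2] has $\sigma^2+\operatorname{var}\theta(X)\sum_{j\ge1}h_j^2$ in the place of $\sigma^2/\sum_jh_j^2$. Thus the memory that harms local averaging improves the attainable accuracy.

*Example 3 (First-Order Dynamics):* Let $H(D)=1/(1-\xi D)$, with $0\le\xi\le2$ and $\sigma=1$. Then

$$N_n(\rho)=n\rho^2\big\{(\rho^2+(1-\xi)^2)(\rho^2+(1+\xi)^2)\big\}^{-1/2}.$$

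Uniformly in $\xi$,

$$\rho_n\asymp\max\big\{(|1-\xi|/n)^{\alpha/(2\alpha+1)},\;n^{-\alpha/(\alpha+1)}\big\}.$$

The accuracy improves as the pole approaches the unit circle and deteriorates again when the system becomes explosive.

*Example 4 (Poles on the Unit Circle):* Fix $b$ and $c\not\equiv0$. Let $d$ be the largest order of a pole of $b/c$ on the unit circle, and put $d=1/2$ if there is none. As $\rho\to0$, a neighborhood of a pole of order $j$ contributes to $\int w_\rho$ an amount of order

$$\int_0^1\frac{\rho^2\,d\omega}{\rho^2+\omega^{2j}}\asymp\rho^{1/j}.$$

The rest of the circle contributes an amount of order $\rho^2$. Therefore

$$N_n(\rho)\asymp n\rho^{1/d},\qquad \rho_n\asymp n^{-\alpha d/(\alpha+d)}. \tag{4.1}$$

An integrator that acts on the noise as well as on the signal cancels from $b/c$ and brings no gain.

*Example 5 (Nuisance Nonlinearities):* Add to the output of a cascade system the system noise $\sum_{j=1}^qs_j\lambda_j(X_{t-j})$, the finite-memory form of [1, eq. (3.3)]. This is (3.3) with $G_j(D)=s_jD^j$, and (3.2) holds if $\sum_j|s_j|\le L\sigma$. The parallel-series structure of [1] has $q=1$ and $\lambda_1(x)=x$. The nuisance branches do not enter $\rho_n$.

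## V. Identification Algorithms

Write $Y=(Y_1,\dots,Y_n)^T$ and $g(X)=(g(X_1),\dots,g(X_n))^T$. Let $e_1,\dots,e_n$ be the unit vectors, and let $S$ be the cyclic delay on $R^n$. Polynomials in $S$ are the circulant matrices. The eigenvalue of $b(S)$ at the frequency $\omega_j=2\pi j/n$ is $b(e^{-i\omega_j})$. By (3.1),

$$a(S)Y=b(S)\theta(X)+\sum_ib_i(S)\lambda_i(X)+c(S)\varepsilon+\tau, \tag{5.1}$$

where $\tau\in\operatorname{span}\{e_1,\dots,e_p\}$.

A *band* $I$ is a set of consecutive frequencies $\omega_j\in(0,\pi)$ together with their negatives. Its number of elements is denoted by $k$. Let $\Pi_I$ be the orthogonal projection of $R^n$ onto the sinusoids with these frequencies. It is circulant, has rank $k$, and annihilates constants. We write $[g]=\Pi_Ig(X)$.

With $\ell=\lceil\log^2n\rceil$, form the space of filtered outputs and transients

$$\mathcal Y_I=\operatorname{span}\{\Pi_IS^jY,\ \Pi_IS^je_1:\ |j|\le\ell\}. \tag{5.2}$$

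Let $\hat\theta_{Im}$ be a function attaining the first canonical correlation

$$R_{Im}=\max_{g\in V_m,\ [g]\ne0}\frac{|\operatorname{proj}_{\mathcal Y_I}[g]|}{|[g]|}. \tag{5.3}$$

Put $T_{Im}=(R_{Im}^{-2}-1)^{1/2}$. This is the tangent of the smallest angle between $\mathcal Y_I$ and $\{[g]:g\in V_m\}$. If the maximum is zero or undefined, set $T_{Im}=\infty$ and let $\hat\theta_{Im}$ be any nonconstant function.

Fix $0<\beta\le1/(4r+8)$. A pair $(I,m)$ is called *admissible* if

$$n^\beta\le2^m\le\min\{\kappa k,\ n/\log^5n\}, \tag{5.4}$$

where $\kappa\in(0,1)$ is the constant of Theorem 1. Define the score

$$s_{Im}=\begin{cases}(2^m/k)^{1/2}\,T_{Im}&\text{for the cascade system},\\ T_{Im}&\text{if nuisance branches may be present}.\end{cases} \tag{5.5}$$

For each level $m$ occurring in an admissible pair, choose the admissible band with the smallest score. Denote that score by $s_m$ and the corresponding estimate by $\hat\theta_m$. The level is chosen in Section VIII. The whole procedure solves $O(n^2\log n)$ symmetric eigenvalue problems and makes no use of the order $p$.

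## VI. Convergence Analysis

In this section $C$ denotes constants depending only on $r,\eta,\beta,L$. All statements are for $n\ge n_0$, where $n_0$ may also depend on $p$ and $q$. An event holds *with high probability* if its complement has probability $O(n^{-2r-6})$, uniformly over the systems, nonlinearities and densities considered.

Two lemmas are needed, both proved in the Appendix. The first shows that $k$ frequencies of a random input determine a number of coefficients proportional to $k$.

*Lemma 1:* Let $0<\iota\le1/2$, and let $\kappa$ be small enough in terms of $\iota$ and $r$. For each admissible pair, with high probability,

$$(1-\iota)\sqrt k\,\|g\|_f\le|[g]|\le(1+\iota)\sqrt k\,\|g\|_f \tag{6.1}$$

for all $g\in V_m$ orthogonal to 1. For each fixed bounded function $g$, with high probability,

$$|[g]|\le2\sqrt k\,\|g\|_\infty,\qquad|\Pi_I\varepsilon|\le2\sqrt k . \tag{6.2}$$

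The second shows that no filtered output can imitate a function uncorrelated with $\theta$. Its constants do not involve the gain, the stability or the conditioning of the system.

*Lemma 2:* For each admissible pair, with high probability,

$$|\langle[g],y\rangle|\le\big(C2^{m/2}+\gamma\sqrt k\big)\|g\|_f\,|y| \tag{6.3}$$

for all $y\in\mathcal Y_I+\operatorname{span}\{[\theta]\}$ and all $g\in V_m$ orthogonal to 1 and $\theta$. Here $\gamma=0$ if $q=0$, and otherwise $\gamma<1$ depends only on $L$. The constant $C$ does not depend on $\kappa$.

*Theorem 1:* Let Assumptions 1–4 hold. There are constants $\kappa$ and $\Lambda$, depending only on $r,\eta,\beta,L$, with the following property. For $n\ge n_0$, with probability at least $1-n^{-2r-2}$, all admissible pairs satisfy

$$\Delta(\hat\theta_{Im},\theta)\le\Lambda\,(s_{Im}+B_m). \tag{6.4}$$

*Proof of Theorem 1:* Let $\psi$ be $\theta$, centered and normalized in $\|\cdot\|_f$. There are fewer than $n^3$ admissible pairs. We may therefore assume that (6.1) and (6.3) hold for all of them, and that (6.2) holds for each function $\psi-P_m\psi$.

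By (6.1) and (6.3), the vectors in Lemma 2 satisfy

$$|\langle[g],y\rangle|\le\mu\,|[g]|\,|y|,\qquad\mu=\frac{C(2^m/k)^{1/2}+\gamma}{1-\iota}. \tag{6.5}$$

Choose $\iota$, and then $\kappa$, so small that $\mu\le(1+\gamma)/2<1$ for all admissible pairs.

Fix a pair. Assumption 3 and (2.3) give $\|\psi-P_m\psi\|_\infty\le CB_m$. If this norm exceeds $1/2$, or if $T_{Im}=\infty$, then (6.4) follows from $\Delta\le1$. Otherwise let $h$ be $\hat\theta_{Im}$, centered and normalized in $\|\cdot\|_f$. Decompose it orthogonally as $h=g+sP_m\psi$. Then $|s|\le2$, and $g\in V_m$ is orthogonal to 1 and to $\psi$. With $v=s(\psi-P_m\psi)$ we have

$$h-s\psi=g-v,\qquad\|v\|_f\le CB_m,\qquad|[v]|\le C\sqrt k\,B_m. \tag{6.6}$$

Put $Z=R_{Im}^{-2}\operatorname{proj}_{\mathcal Y_I}[h]$. The eigenvalue equation for (5.3) states that $Z-[h]$ is orthogonal to $[g']$ for every $g'\in V_m$. By Pythagoras' theorem and (6.1),

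$$|Z-[h]|=T_{Im}|[h]|\le2\sqrt k\,T_{Im}.$$

The vector

$$y=Z-s[\psi]=(Z-[h])+[g]-[v]$$

belongs to the space of Lemma 2. Its inner product with $[g]$ equals $|[g]|^2-\langle[g],[v]\rangle$. Hence (6.5) gives

$$|[g]|\le\mu|y|+|[v]|\le\mu|Z-[h]|+\mu|[g]|+2|[v]| .$$

Since $\mu$ is bounded away from 1, it follows from (6.1) that $\|g\|_f\le C(\mu T_{Im}+B_m)$. In both cases of (5.5) we have $\mu T_{Im}\le Cs_{Im}$. Finally $\Delta(h,\theta)\le\eta^{-1}\|h-s\psi\|_f$, and (6.6) yields (6.4). □

*Remark 6.1:* If $\theta\in\Theta_\alpha$ with a known $\alpha\le r+1$, then $\Lambda(s_m+L2^{-m\alpha})$ is an error bar computed from the data. It is valid uniformly over the unknown dynamics.

## VII. Convergence Rates

From now on constants and $n_0$ may also depend on $p$, $q$ and $\alpha$. We begin with the lower bound, in which the estimate may use the linear part and the input density.

*Theorem 2:* Fix a density and polynomials satisfying Assumptions 1 and 2, and let Assumption 4 hold. Let the initial values and the nuisance nonlinearities be zero. If $\rho_n\le1$, then every estimate $\tilde\theta$ satisfies

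$$\sup_{\theta\in\Theta_\alpha}P\{\Delta(\tilde\theta,\theta)\ge\rho_n/C\}\ge\tfrac12, \tag{7.1}$$

where $C$ depends only on $\alpha$ and $p$.

*Proof of Theorem 2:* Write $\rho=\rho_n$, $N=\rho^{-1/\alpha}$ and $K=\lceil240pN\rceil$. The function $w_\rho$ has values in $[0,1]$ and is a ratio of polynomials of degree at most $p$ in $\cos\omega$. Its variation over a period is thus at most $2p$, and

$$\sum_{j=0}^{n-1}w_\rho(\omega_j)\le N+2p. \tag{7.2}$$

Take a smooth function $\chi\not\equiv0$ supported in $(0,1)$, with $\int\chi=0$ and $|\chi|\le1$. Put

$$\theta_u(x)=7(x-\tfrac12)+K^{-\alpha}\sum_{i=1}^Ku_i\chi_i(x),\qquad\chi_i(x)=\chi(Kx-i+1).$$

If $\chi$ is scaled down by a factor depending on $\alpha$, then $\theta_u\in\Theta_\alpha$ for all $u\in[-1,1]^K$.

First let $u$ be a standard normal vector, independent of the input and the noise, and condition on the input. The output is determined by the vector $b(S)\theta_u(X)+c(S)\varepsilon$ and by the $p$ numbers through which the cyclic and ordinary convolutions differ. All these quantities are affine in $(u,\varepsilon)$. Given them, $u$ is therefore normal, with a covariance matrix $\Gamma$ that depends only on the input.

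Call $\omega_j$ *weak* if $j\ne0$ and $0<\rho|b|\le|c|$ at this frequency. At weak frequencies $|b/c|^2\le2w_\rho/\rho^2$. After division by $c$ and subtraction of known terms, the weak components amount to an observation of $Au$ in standard white noise. The matrix $A$ has Frobenius norm satisfying

$$E\|A\|_F^2=K^{-2\alpha}\sum_{\text{weak}}|b/c|^2\sum_i\operatorname{var}\chi_i(X_1)\le2(N+2p).$$

This observation leaves the covariance $(\mathrm{Id}+A^TA)^{-1}$, so it reduces the trace by at most $\|A\|_F^2$.

By (7.2), at most $1+p+2(N+2p)$ frequencies are not weak. Each further scalar linear observation reduces the trace by at most 1, since it subtracts a matrix of rank one and norm at most 1. Hence

$$E\operatorname{tr}(\mathrm{Id}-\Gamma)\le4(N+2p)+2p+1\le15pN\le K/16 .$$

With probability at least $3/4$ the trace is at most $K/4$, and then $\Gamma$ has at least $K/2$ eigenvalues not smaller than $1/2$.

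For such an input, consider any line in $R^K$ determined by the data. Within the span of the corresponding eigenvectors, choose a subspace of dimension $\lceil K/4\rceil$ orthogonal to the line. The projection of $u$ on it has conditional density at most 1. By the formula for the volume of a ball, there is an absolute $\delta>0$ such that $u$ lies within $\delta\sqrt K$ of the line with conditional probability at most $8^{-K}$.

Now condition the prior on $u\in[-1,1]^K$. This event has probability at least $2^{-K}$ and is independent of the input. Under the new prior, $u$ lies within $\delta\sqrt K$ of any data-determined line with probability at most $1/4+4^{-K}<1/2$.

The functions $\chi_i$ are orthogonal in Lebesgue measure to each other and to constants, and $\|\chi_i\|_2=\|\chi\|_2/\sqrt K$. Taking their coefficients in (2.4) shows that $u$ lies within $CK^{\alpha+1/2}\Delta(\tilde\theta,\theta_u)$ of a line determined by $\tilde\theta$. Thus $\Delta(\tilde\theta,\theta_u)\ge K^{-\alpha}/C$ with probability at least $1/2$. Since $K^{-\alpha}\asymp\rho$, this proves (7.1). □

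The algorithm uses a single band, whereas $N_n$ collects information from all frequencies. The next lemma, proved in the Appendix, shows that only a constant factor is lost.

*Lemma 3:* (i) For every $\rho>0$ there are $v\in(0,1]$ and an interval $J\subset[0,\pi]$ such that $w_\rho\ge v$ on $J$ and $nv|J|\ge N_n(\rho)/C$. The constant depends only on $p$.

(ii) Every interval $J\subset[0,\pi]$ contains an interval of length $|J|/(3p+3)$ on which $|b(e^{-i\omega})|^2$ is positive and varies by a factor of at most $9^p$.

Put

$$\bar\rho_n=\max\{\rho_n,\ (n^{-1}\log^5n)^\alpha\}.$$

We consider two cases.

- *Case A:* There are no nuisance branches, the first score in (5.5) is used, and $\rho_n\le n^{-2\alpha\beta}$. The polynomials are otherwise arbitrary and may change with $n$. Constants do not depend on their coefficients.
- *Case B:* Nuisance branches are allowed and the second score is used. The polynomials $b$ and $c\not\equiv0$ are fixed, and $d\ge1$ in Example 4. Constants and $n_0$ may depend on $b$ and $c$.

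*Theorem 3:* Let Assumptions 1–4 hold, and let $\theta\in\Theta_\alpha$ with $0<\alpha\le r+1$. In either case, for $n\ge n_0$ there is a nonrandom level $m$ such that, with high probability,

$$s_m+B_m\le C\bar\rho_n. \tag{7.3}$$

*Proof of Theorem 3:* Write $\rho=\rho_n$ and $N=\rho^{-1/\alpha}$. In both cases $N\ge n^{2\beta}$; in Case B this follows from (4.1). We first find a band $I$ and a number $v\in(0,1]$ such that

$$kv\ge N/C,\qquad\max_I|c/b|\le C\rho/\sqrt v,\qquad\max_I|b|^2\le9^p\min_I|b|^2. \tag{7.4}$$

In Case A, apply both parts of Lemma 3 and take the frequencies inside the resulting interval. In Case B, take $v=1$ and apply part (ii) to an interval of length $\rho^{1/d}$ adjacent to a pole of order $d$. Then (7.4) follows from (4.1).

Let $m$ be the largest integer with $2^m\le\min\{N,\kappa k,n/\log^5n\}$. The pair $(I,m)$ is admissible, and $B_m\le C\bar\rho_n$.

Next we invert $b$ approximately on the band. Put $b_*=\max_I|b|^2$ and $j_*=\lfloor\ell/p\rfloor-1$, and define

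$$F(z)=\frac{b(1/z)}{b_*}\sum_{j<j_*}\Big(1-\frac{b(z)b(1/z)}{b_*}\Big)^j .$$

On the band, $0\le Fb\le1$ and

$$1-Fb\le(1-9^{-p})^{j_*}\le n^{-r-1}\le\rho .$$

The powers of $z$ in $F$ do not exceed $\ell-p$ in absolute value. Hence $Z=\Pi_IF(S)(a(S)Y-\tau)$ lies in $\mathcal Y_I$. By (5.1), $Z=[P_m\theta]+Z_1+Z_2$, where

$$Z_1=(Fc)(S)\Pi_I\varepsilon,$$

$$Z_2=[\theta-P_m\theta]+(Fb-1)(S)[\theta]+\sum_i(Fb_i)(S)[\lambda_i].$$

The last sum occurs only in Case B, where $v=1$. Lemma 1, (3.2) and (7.4) give, with high probability,

$$|[P_m\theta]|\ge\sqrt k/C,\qquad|Z_1|\le C\rho\sqrt{k/v},\qquad|Z_2|\le C\sqrt k\,\bar\rho_n .$$

Given the input, the component of $Z_1$ along $[P_m\theta]$ is normal with standard deviation at most $C\rho/\sqrt v\le C\rho\sqrt{k/N}$. It is thus $o(\sqrt k)$ with high probability, and so is $|Z_2|$. The component of $Z$ along $[P_m\theta]$ is therefore at least $\sqrt k/C$, while the orthogonal component is at most $|Z_1|+|Z_2|$. Consequently

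$$T_{Im}\le C(\rho/\sqrt v+\bar\rho_n).$$

In Case B this gives (7.3) directly. In Case A, multiply by $(2^m/k)^{1/2}$ and use $2^m\le N\le Ckv$. □

## VIII. Selecting Resolution Level

The level in Theorem 3 depends on the smoothness and on the dynamics. Since the scores are observed, it can be replaced by a data-driven one. For the levels $m$ and $l$ that occur in admissible pairs, define

$$U_m=\max_{l\ge m}\big\{\Delta(\hat\theta_m,\hat\theta_l)-\Lambda s_m-\Lambda s_l\big\}_+ ,$$

$$\hat m=\arg\min_m\{U_m+\Lambda s_m\},\qquad\hat\theta=\hat\theta_{\hat m}. \tag{8.1}$$

Apart from the data and the choice of score in (5.5), this estimate depends only on $r,\eta,\beta,L$.

*Theorem 4:* Let Assumptions 1–4 hold and let $0<\alpha\le r+1$. In Cases A and B, for $n\ge n_0$,

$$\sup_{\theta\in\Theta_\alpha}E\,\Delta^2(\hat\theta,\theta)\le C\bar\rho_n^{\,2}. \tag{8.2}$$

The bound is uniform in the input density, the initial values and the nuisance branches. In Case A it is also uniform over all polynomials $a,b,c$ of degree at most $p$ allowed there.

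In particular, for every fixed cascade system with $c\not\equiv0$, and for every system in Case B,

$$\sup_{\theta\in\Theta_\alpha}E\,\Delta^2(\hat\theta,\theta)=O\big(n^{-2\alpha d/(\alpha+d)}\big). \tag{8.3}$$

No estimate has a worst-case risk of smaller order, even when the linear part and the input density are known, the initial values are zero, and the nuisance branches are absent.

*Proof of Theorem 4:* Suppose that (6.4) holds. The sequence $B_m$ is nonincreasing, so the triangle inequality gives $U_m\le2\Lambda B_m$. Hence, for every $m$,

$$U_{\hat m}+\Lambda s_{\hat m}\le\Lambda(s_m+2B_m).$$

If $\hat m\ge m$, then $\Delta(\hat\theta,\theta)\le\Lambda(s_{\hat m}+B_m)$. If $\hat m<m$, then

$$\Delta(\hat\theta,\theta)\le U_{\hat m}+\Lambda s_{\hat m}+\Lambda s_m+\Delta(\hat\theta_m,\theta).$$

In either event $\Delta(\hat\theta,\theta)\le3\Lambda(s_m+B_m)$.

Take the level from Theorem 3. The exceptional events have total probability $O(n^{-2r-2})=O(\rho_n^2)$, and $\Delta\le1$. This proves (8.2).

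For a fixed system, (4.1) gives $\rho_n^{-1/\alpha}\asymp n^{d/(\alpha+d)}$, and

$$2\beta<\frac1{2r+3}\le\frac d{\alpha+d}<1 .$$

For large $n$ the restriction on $\rho_n$ in Case A is therefore met, and $\bar\rho_n=\rho_n$. This proves (8.3). The last assertion is Theorem 2. □

*Remark 8.1:* In Case A, as long as $\rho_n\ge(n^{-1}\log^5n)^\alpha$, ignorance of the dynamics, the noise and the smoothness costs only a constant factor. For instance, the one estimate $\hat\theta$ is optimal uniformly across the stable, integrating and explosive systems of Example 3.

*Remark 8.2:* The condition $d\ge1$ in Case B cannot be dropped. If $b/c$ is bounded on the circle, then (3.2) allows $b_1=\delta b$ for a small $\delta>0$. The pairs $(\theta,\lambda_1)$ and $(\theta+\delta\lambda_1,0)$ then produce the same output. In [1] this ambiguity is excluded by letting the nuisance act only through past inputs.

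## IX. Concluding Remarks

The suggestion in [1] that dynamics help identification has been given a quantitative form. Under the assumptions and within the range described in Theorem 4, the best accuracy for a finite-order cascade system is the root of (3.4), and it is reached without knowledge of the system. For a fixed stable system in white noise the classical exponent is confirmed, and the dynamics act on the constant. Poles on the unit circle improve the exponent, and the error falls faster than $n^{-1/2}$ whenever $1/\alpha+1/d<2$.

Several questions are left open. Our bounds concern the $L_2$ error up to gain and offset, whereas those of [1] are pointwise. The constants $\kappa$ and $\Lambda$ have not been calibrated, and the numerical behavior of the algorithm has not been studied. We do not know whether the logarithm in $\bar\rho_n$ can be removed. Finally, (3.2) excludes a nuisance nonlinearity that passes through the same integrator as $\theta$. We expect the smoothness of the nuisance to enter the rate in that case.

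## Appendix

We use the following known results.

**(F1)** Let a vector $\zeta$ consist of independent blocks, each either standard normal or bounded in norm by $L'$. For every matrix $A$, with operator norm $\|A\|$,

$$P\big\{\big||A\zeta|-(E|A\zeta|^2)^{1/2}\big|>x\big\}\le C'\exp\big(-x^2/(C'\|A\|^2)\big),$$

where $C'$ depends only on $L'$. This is Gaussian concentration in the normal blocks, followed by Talagrand's inequality for convex Lipschitz functions in the bounded blocks [16].

**(F2)** Let $\xi_t$ be independent centered vectors with $|\xi_t|\le R$, and suppose that $\sum_tE\langle e,\xi_t\rangle^2\le V^2$ for all unit vectors $e$. By the Talagrand–Bousquet inequality [16], with probability at least $1-e^{-u}$,

$$\Big|\sum_t\xi_t\Big|\le C_0\Big\{\Big(\sum_tE|\xi_t|^2\Big)^{1/2}+V\sqrt u+Ru\Big\}.$$

Here and below $C_0$ is an absolute constant.

**(F3)** Let $X'$ be an independent copy of the input sequence. For vector-valued kernels $h_{st}$, the decoupling inequality [17] states that

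$$P\Big\{\Big|\sum_{s\ne t}h_{st}(X_s,X_t)\Big|>x\Big\}\le C_0\,P\Big\{C_0\Big|\sum_{s\ne t}h_{st}(X_s,X'_t)\Big|>x\Big\}.$$

**(F4)** Let $Z=Z_0+\sum_tZ_t$ be a symmetric matrix of size $n'$. Here $Z_0$ is nonrandom, and the $Z_t$ are independent and centered with $\|Z_t\|\le R$. Let $G$ be an independent Gaussian matrix with the same mean and covariance as $Z$. Put

$$V^2=\|E(Z-Z_0)^2\|,\qquad V_*^2=\sup_{|e|=|e'|=1}E\langle e,(Z-Z_0)e'\rangle^2 .$$

By the spectrum universality theorem of [18], with probability at least $1-n'e^{-u}$, the Hausdorff distance between the spectra of $Z$ and $G$ is at most

$$C_0\big(V_*u^{1/2}+R^{1/3}V^{2/3}u^{2/3}+Ru\big).$$

*Proof of Lemma 1:* The bounds (6.2) follow from (F1), because $k\ge n^\beta$, $E|[g]|^2=k\operatorname{var}g(X_1)$ and $E|\Pi_I\varepsilon|^2=k$.

Let $\varphi$ be an orthonormal basis of the centered functions in $V_m$. Its length $K$ is less than $(r+1)\kappa k$. Write $\Pi_I=O^TO$, where $O$ has $k$ orthonormal rows. The columns $o_t$ of $O$ satisfy $|o_t|^2=k/n$. We must locate the singular values $\sigma_i$ of the $k\times K$ matrix

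$$A=\sum_to_t\varphi(X_t)^T .$$

Its entries are centered and uncorrelated, with unit variance. The corresponding Gaussian matrix thus has iid standard entries. Its singular values lie within $\sqrt K+\sqrt{\kappa k}$ of $\sqrt k$ with probability at least $1-2e^{-\kappa k/2}$ [19].

Apply (F4), with $u=(2r+8)\log n$, to

$$Z=\begin{pmatrix}\sqrt k\,\mathrm{Id}_k&A\\A^T&-\sqrt k\,\mathrm{Id}_K\end{pmatrix}.$$

Here $V=\sqrt k$ and $V_*\le2$. By (2.2) and (5.4), $R\le C\sqrt k\log^{-5/2}n$. The distance between the spectra is therefore $o(\sqrt k)$.

The negative eigenvalues of $Z$ are exactly $-(k+\sigma_i^2)^{1/2}$, $1\le i\le K$, and the others are at least $\sqrt k$. The same is true of its Gaussian counterpart. Each $\sigma_i$ is thus within $o(\sqrt k)$ of a Gaussian singular value. For small $\kappa$ this gives (6.1). □

*Proof of Lemma 2:* In this proof the constants in probability bounds may depend on $q$.

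*Step 1 (Representation).* Let $\psi$ be the centered and normalized version of $\theta$. Let $\lambda'_i$ be the component of $\lambda_i$ orthogonal to 1 and $\psi$. These functions are bounded by $C$, and $\|\lambda'_i\|_f\le1$.

Let $a^+$ be the pseudoinverse of $a(S)$, which is circulant. By (5.1), every $y$ in the lemma has the form $y=M\zeta+z$, where

$$M\zeta=M_*\psi(X)+M_0\varepsilon+\sum_{i=1}^qM_i\lambda'_i(X).$$

The vector $z$ belongs to the nonrandom space

$$\mathcal E=\Pi_I\big(\ker a(S)+\operatorname{span}\{S^je_1,\ a^+S^je_1:|j|\le\ell+p\}\big).$$

The blocks of $M$ are circulant and vanish outside the band. For the filter $F(S)$ applied to $Y$, they include

$$M_0=\Pi_IF(S)a^+c(S),\qquad M_i=\Pi_IF(S)a^+b_i(S).$$

The matrix $M$ ranges over a nonrandom linear space $\mathcal M$. Both $\mathcal M$ and $\mathcal E$ have dimension at most $5\ell$.

Write $M_i(j)$ for the eigenvalue of $M_i$ at $\omega_j$. The covariance matrix of $M\zeta$ has the eigenvalues

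$$Q_j(M)=|M_*(j)|^2+|M_0(j)|^2+\Big\|\sum_{i\ge1}M_i(j)\lambda'_i\Big\|_f^2 .$$

Condition (3.2) gives $\sum_{i\ge1}|M_i(j)|\le L|M_0(j)|$. Therefore

$$\Big\|\sum_{i\ge1}M_i(j)\lambda'_i\Big\|_f^2\le\frac{L^2}{1+L^2}Q_j(M),\qquad\|M\|^2\le(1+L^2)\max_jQ_j(M). \tag{A.1}$$

Put $\|M\|_Q^2=\sum_jQ_j(M)=E|M\zeta|^2$.

*Step 2 (Flattening the spectrum).* Let $\delta=\log^{-3}n$. We construct a symmetric circulant matrix $W$, with eigenvalues in $[0,1]$, such that

$$\operatorname{rank}(\mathrm{Id}-W)\le10\ell/\delta,\qquad\max_jQ_j(WM)\le\delta\|WM\|_Q^2\quad(M\in\mathcal M). \tag{A.2}$$

This is a version of the leverage score reweighting of [20].

Regard the forms $Q_j$, $0<\omega_j<\pi$, as matrices in a fixed basis of $\mathcal M$. For $t>0$, maximize over $x_j\le0$ the function

$$\delta\sum_jx_j-\log\det\Omega,\qquad\Omega=t\,\mathrm{Id}+\sum_je^{x_j}Q_j .$$

The maximum exists because $\det\Omega$ is bounded below. At a maximum, the numbers $e^{x_j}\operatorname{tr}(Q_j\Omega^{-1})$ are at most $\delta$, with equality when $x_j<0$. Their sum is at most $\dim\mathcal M$. Hence at most $5\ell/\delta$ of the $x_j$ are negative, and $e^{x_j}Q_j\preceq\delta\Omega$ for all $j$.

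Let $t\to0$ along a sequence on which the numbers $e^{x_j/2}$ converge. Take their limits as the eigenvalues of $W$ at $\pm\omega_j$, and take 1 at the remaining frequencies. This proves (A.2).

*Step 3 (Lower bound for $|y|$).* Let $\Pi^\perp$ be the projection onto the orthogonal complement of $W\mathcal E$. Consider $A\in W\mathcal M$ with $\|A\|_Q=1$. The inequalities (A.1) hold for $A$ as well, so (A.2) gives

$$\|A\|^2\le C\delta,\qquad1-5\ell\delta\le E|\Pi^\perp A\zeta|^2\le1 .$$

Fix $\iota_0\in(0,1/2)$ so that

$$\gamma_0=\frac{L}{(1-\iota_0)\sqrt{1+L^2}}<1 .$$

The unit sphere of $W\mathcal M$ has an $(\iota_0/4)$-net with at most $C^\ell$ points. At each of them, (F1) shows that $|A\zeta|$ and $|\Pi^\perp A\zeta|$ are within $\iota_0/2$ of 1, except with probability $C\exp(-\log^3n/C)$. By linearity, with high probability, $|A\zeta|\le2$ and $|\Pi^\perp A\zeta|\ge1-\iota_0$ on the whole sphere.

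For $y=M\zeta+z$ this implies

$$|y|\ge|\Pi^\perp Wy|=|\Pi^\perp WM\zeta|\ge(1-\iota_0)\|WM\|_Q. \tag{A.3}$$

Consequently

$$y=WM\zeta+z',\qquad|z'|\le5|y|, \tag{A.4}$$

where $z'$ lies in the nonrandom space $\mathcal E'=\mathcal E+\operatorname{range}(\mathrm{Id}-W)$. Its dimension is at most $\log^6n$.

*Step 4 (The nonrandom subspace).* Let $\varphi$ be an orthonormal basis of the functions in $V_m$ orthogonal to 1 and $\psi$. Write $\Phi(x)=\sum_tx_t\varphi(X_t)$ for $x\in R^n$. Since $\Pi_Iy=y$, it suffices to bound $|\Phi(y)|$.

Put $u=\log^7n$, so that $u\le2^m$. For a vector $x$ independent of the input, (F2) and (2.2) show that

$$|x|\le C,\quad\max_t|x_t|\le1/u\quad\Longrightarrow\quad|\Phi(x)|\le C2^{m/2}, \tag{A.5}$$

except with probability $e^{-u}$.

Call a time $t$ *heavy* if the projection of $e_t$ on $\mathcal E'$ has norm greater than $1/u$. There are at most $u^3$ heavy times. A unit vector of $\mathcal E'$ with its heavy coordinates set to zero satisfies the conditions in (A.5). A $1/2$-net with at most $5^{\log^6n}$ points extends the conclusion to all these vectors, with high probability.

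The probability that some cell contains the inputs of more than $s$ heavy times is at most $2^m(u^32^{-m}/\eta)^{s+1}$. Since $2^m\ge n^\beta$, this is $O(n^{-2r-6})$ for $s=\lceil(2r+7)/\beta\rceil$. Outside this event, (2.1) gives

$$\sum_{t\text{ heavy}}g(X_t)^2\le C2^m\|g\|_f^2,\qquad g\in V_m .$$

Combining the two parts, we obtain with high probability

$$|\Phi(z')|\le C2^{m/2}|z'|,\qquad z'\in\mathcal E'. \tag{A.6}$$

*Step 5 (The flattened part).* Fix $A\in W\mathcal M$ with $\|A\|_Q=1$. Since its blocks are circulant, each row of $A$ has norm at most $C/\sqrt n$. Their diagonal entries are the averages of their eigenvalues. Thus the function

$$\chi=(A_*)_{11}\psi+\sum_{i\geq1}(A_i)_{11}\lambda'_i$$

is bounded by $C/\sqrt n$. Split $\Phi(A\zeta)$ into the noise term $\Phi(A_0\varepsilon)$, the diagonal term $\sum_t\chi(X_t)\varphi(X_t)$, and an off-diagonal sum over pairs of distinct times.

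By (F3), the off-diagonal sum may be replaced by $\Phi(x')$. Here $x'$ is the response of the off-diagonal parts of $A_*,A_1,\dots,A_q$ to an independent copy of the input. Apply (F1) to the vectors $x'$ and $A_0\varepsilon$, and to each of their coordinates. Both vectors satisfy the conditions in (A.5), except with probability $C\exp(-\log^3n/C)$. The noise term and the off-diagonal sum are then at most $C2^{m/2}$, and both are centered. By (F2), the diagonal term differs from its mean by at most $C2^{m/2}$, except with probability $e^{-u}$.

The mean of the diagonal term is $\sum_{i\ge1}\operatorname{tr}(A_i)E\{\varphi(X_1)\lambda'_i(X_1)\}$, because $\varphi$ is orthogonal to $\psi$. It vanishes if $q=0$. In general, Bessel's inequality, (A.1) and the Cauchy–Schwarz inequality over the $k$ frequencies of the band bound its norm by

$$\sum_{\omega_j\in I}\Big\|\sum_{i\ge1}A_i(j)\lambda'_i\Big\|_f\le\frac{L\sqrt k}{\sqrt{1+L^2}} .$$

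The difference $\Phi(A\zeta)-E\Phi(A\zeta)$ is linear in $A$. Its bound therefore extends from the net of Step 3 to the whole sphere, with high probability. Together with (A.3), this gives

$$|\Phi(WM\zeta)|\le(C2^{m/2}+\gamma\sqrt k)\,|y|,$$

where $\gamma=0$ if $q=0$ and $\gamma=\gamma_0$ otherwise. Now (A.4) and (A.6) yield (6.3). □

*Proof of Lemma 3:* (i) Write $w=w_\rho$ and $\bar w=N_n(\rho)/n$, and use normalized measure on the circle. Apply the Fejér–Riesz factorization to the denominator of $w$. Its zeros on the circle cancel, since $w\le1$. Hence $w=|F|^2$, where $F$ is a polynomial of degree at most $p$ divided by $\prod_{i=0}^p(1-\bar z_iz)$, and all $|z_i|<1$.

The space of functions of this form has the orthonormal basis [21]

$$\frac{(1-|z_i|^2)^{1/2}}{1-\bar z_iz}\prod_{l<i}\frac{z-z_l}{1-\bar z_lz},\qquad0\le i\le p .$$

The squared moduli of these functions are the Poisson kernels $K_i$ of the points $z_i$. By the Cauchy–Schwarz inequality, $w\le(p+1)\bar w\max_iK_i$. For some $i$, therefore,

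$$\int\min\{w,\ (p+1)\bar wK_i\}\ge\frac{\bar w}{p+1}. \tag{A.7}$$

Put $\delta=1-|z_i|$. Then $K_i\le2/\delta$. Moreover, $K_i$ has mass at most $1/(4(p+1)^2)$ outside an arc of measure at most $C_p\delta$, where $C_p$ depends only on $p$. Let

$$v=\frac{\bar w}{4(p+1)C_p\delta}.$$

The complement of the arc contributes at most $\bar w/(4(p+1))$ to (A.7). So does the part of the arc on which $w<v$. The set $\{w\ge v\}$ must then have measure at least $\delta/(4(p+1)^2)$, and in particular $v\le1$. This set is symmetric and meets $[0,\pi]$ in at most $p+1$ intervals. The longest of them has the required property.

(ii) Divide $J$ into $p+1$ equal parts. One of them contains in its interior no $\omega$ for which $e^{-i\omega}$ has the argument of a nonzero root of $b$. Take its middle third, and denote the length of that third by $x$. Let $z$ and $z'$ lie on the corresponding arc. Every root $z_0$ of $b$ satisfies $|z-z_0|\ge\sin x\ge x/2$, while $|z-z'|\le x$. Thus $|z'-z_0|\le3|z-z_0|$. Multiplying over the roots proves the claim. □
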